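# Entropic Model Predictive Optimal Transport of Noisy Agents Has Bounded Regret for a Fixed Number of Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the closed-loop cost of entropic model predictive optimal transport (Ent-MPOT), the feedback that re-solves an entropy-regularized assignment problem as the agents move. We consider $N$ agents that must fill prescribed quotas at $M$ destinations at a given final time. The agents may be heterogeneous, nonlinear, and underactuated. The input cost is quadratic, and white noise enters through the input channels. Under a reachability assumption, and with the regularization parameter $\varepsilon$ matched to the noise intensity, we prove that Ent-MPOT fills the quotas exactly, almost surely. Its total expected cost exceeds the optimum by at most $e^{O(M^2)}\varepsilon$, independently of $N$, the dynamics, and the initial states. In contrast, for identical agents and two destinations with fixed proportions, unregularized reassignment and every other fixed regularization lose an amount at least linear in $N$. We also show that, for nonlinear agents, the constant must grow exponentially in $M$.

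## I. Introduction

Robot teams, vehicle fleets, and other large populations often have to be distributed over a set of destinations, with no preference as to which agent goes where. A controller must then choose both the assignment and the inputs. This is an optimal transport (OT) problem over dynamical systems.

Ito and Kashima [1] proposed to solve it by combining model predictive control (MPC) with entropy regularization. At each time, their controller computes a fractional assignment by the Sinkhorn algorithm [3] and steers each agent toward the resulting average of the targets. In [2], they extended this method, called Ent-MPOT, to underactuated linear agents and proved convergence and boundedness properties. In both papers, the regularization makes the method fast and smooth at the price of a biased limit, and the accumulated cost is assessed only by simulation. Two basic questions are thus left open: how far is Ent-MPOT from optimal, and how should its regularization parameter be chosen?

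We study these questions for noisy agents, for which feedback reassignment has real value. The link between entropic OT and the control of noisy systems is classical at the level of probability densities [4], [5]. For finitely many agents, van den Broek, Wiegerinck, and Kappen [6] showed that the optimal input is an average of single-target inputs. The weights are the marginals of a Gibbs distribution on assignments, and [6] tested mean-field and belief-propagation approximations of them numerically. The static large-$N$ behavior of this distribution is analyzed in [7]. Its normalizing constant is a permanent, which is hard to compute exactly in general [8].

Existing performance bounds do not cover this problem. In mean-field control, an error of $O(1/N)$ per agent is known for smooth costs, under convexity or inside a region of regularity, with constants that depend on the data [9]. The particle approximation in [10] constrains terminal laws, whereas we constrain the realized numbers of agents. Bounded regret of re-solving policies is known in online allocation [11], [12], where there are no agent dynamics to steer.

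In this paper, we show that Ent-MPOT with a shrinking horizon and with regularization matched to the noise has no bias. Moreover, its regret, summed over all agents, is bounded in terms of the noise intensity and the number of destinations only. Conversely, every policy with bounded regret agrees with Ent-MPOT up to an input error of bounded energy. The bound is informative when there are many more agents than destinations.

The proof cannot simply compare the closed loop with the entropic relaxation, because the gap between that relaxation and the true optimum can grow like $\log N$. We identify this gap, up to $O(M^2)$, with the logarithm of a weighted count of spanning trees. Comparisons between permanents and matrix scaling go back to [13], [14], and determinantal asymptotics are known for matrices with comparable entries [15], [16]. We need an estimate that holds for every coupling, however degenerate, together with a differential inequality along the closed loop.

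*Organization:* Section II formulates the problem and the controller. Section III states the regret bound and the two estimates behind it. Section IV gives lower bounds, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

*Notation:* We write $[\![N]\!]:=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_G^2:=x^\top Gx$. The vectors $\mathbf e_j$, $\mathbf 1$, and $\mathbf 1_D$ are a coordinate vector, the vector of ones, and the indicator of $D$. The entrywise product is $\circ$, and powers and exponentials of vectors are entrywise. For a vector $p$, $p(D):=\sum_{j\in D}p_j$. The $k$th row of $P$, viewed as a vector, is $P_k$. The pseudoinverse of $L$ is $L^+$, and $\mathrm{KL}$ is the relative entropy.

## II. Brief Introduction of Ent-MPOT for Noisy Agents

Let $M\ge2$, and let the quotas $\nu_1,\dots,\nu_M$ be positive integers with sum $N$. Denote by $\Sigma$ the set of maps $\sigma:[\![N]\!]\to[\![M]\!]$ that take each value $j$ exactly $\nu_j$ times.

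**Problem 1.** Given $T,\varepsilon>0$, initial states $x_i^0\in\mathbb R^n$, and, for each agent $i$, pairwise disjoint Borel sets $\mathcal X_{i1},\dots,\mathcal X_{iM}\subset\mathbb R^n$ (possibly empty), minimize

$$J(u):=\mathbb E\sum_{i=1}^N\int_0^T\big(\|u_i(t)\|^2+\ell_i(t,x_i(t))\big)\,dt\tag{1}$$

subject to

$$dx_i=f_i(t,x_i)\,dt+B_i(t,x_i)\,d\xi_i,\qquad d\xi_i=u_i\,dt+\sqrt{\varepsilon/2}\,dW_i,\qquad x_i(0)=x_i^0,\tag{2}$$

$$\text{almost surely, some }\sigma\in\Sigma\text{ satisfies }x_i(T)\in\mathcal X_{i\sigma(i)}\text{ for all }i.\tag{3}$$

Here, the $W_i$ are independent standard Brownian motions in $\mathbb R^m$. ◇

We use the weak formulation. A *policy* is a law $\mathbb P$ of the continuous path $\xi=(\xi_i)$ on $[0,T]$ under which $\xi$ has the form (2) on $[0,T)$. The input $u$ must be a causal functional of $\xi$ with $\int_0^t\|u\|^2ds<\infty$ almost surely for $t<T$. The law for $u=0$ is $\mathbb P^0$. Define

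$$K_{ij}(t,x):=\mathbb E^0\Big[e^{-\frac1\varepsilon\int_t^T\ell_i\,ds}\,1_{\{x_i(T)\in\mathcal X_{ij}\}}\ \Big|\ x_i(t)=x\Big],\qquad C_{ij}:=-\varepsilon\log K_{ij}.\tag{4}$$

**Assumption 1 (target regions).** The functions $f_i,B_i$ are measurable, and are Lipschitz with linear growth in $x$, uniformly in $t$. The costs $\ell_i\ge0$ are measurable. Each $K_{ij}$ is either identically zero or positive on $[0,T)\times\mathbb R^n$. Some $\sigma\in\Sigma$ uses only positive entries of $K$, and every positive entry is used by such a $\sigma$. ◇

The last requirement can always be met by emptying the unused sets. Controllable linear agents with $\ell_i=0$ and regions of positive volume satisfy Assumption 1. We also treat point targets, as in [2].

**Assumption 2 (target points).** The agents are linear, with $f_i=A_ix$, constant $B_i$, $(A_i,B_i)$ controllable, and $\ell_i=0$. The sets are $\mathcal X_{ij}=\{x_j^{\mathsf d}\}$ for distinct points $x_j^{\mathsf d}$. In place of (4), $K_{ij}(t,x)$ is the uncontrolled transition density from $(t,x)$ to $(T,x_j^{\mathsf d})$. ◇

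We first recall the exact solution; see [4], [6]. Under either assumption, each nonzero $\tilde K_{ij}(t):=e^{-\frac1\varepsilon\int_0^t\ell_i ds}K_{ij}(t,x_i(t))$ is a positive $\mathbb P^0$-martingale on $[0,T)$. Hence

$$d\tilde K_{ij}=(2/\varepsilon)\,\tilde K_{ij}\,u_{ij}^\top d\xi_i\tag{5}$$

for a causal functional $u_{ij}$ of $\xi_i$. This is the optimal input for sending agent $i$ alone to destination $j$. It equals $-\frac12B_i^\top\nabla_xC_{ij}$ when $C_{ij}$ is smooth, and under Assumption 1 its cost is $C_{ij}$. Define the permanent with quotas by

$$\operatorname{per}K:=\sum_{\sigma\in\Sigma}\prod_{i}K_{i\sigma(i)}.$$

Let $\mathbb P^\star$ be $\mathbb P^0$ weighted by $e^{-\frac1\varepsilon\sum_i\int_0^T\ell_i dt}$ and conditioned on (3). Under Assumption 2, this is a mixture of products of Gaussian bridges. Its density up to time $t<T$ is $\operatorname{per}\tilde K(t)/\operatorname{per}\tilde K(0)$, so its input is

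$$u_i^\star=\sum_jQ_{ij}u_{ij},\qquad Q_{ij}:=\frac{\partial\log\operatorname{per}K}{\partial\log K_{ij}}.\tag{6}$$

Every policy is absolutely continuous with respect to $\mathbb P^0$ up to each time $t<T$ [17, Ch. 7]. Girsanov's formula for the relative entropy [18] gives

$$\operatorname{Reg}(u):=\varepsilon\,\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\star)=\mathbb E\int_0^T\|u-u^\star\|^2dt.\tag{7}$$

Finite regret implies $\mathbb P\ll\mathbb P^\star$, and therefore (3). Under Assumption 1, the optimal cost is $J^\star=-\varepsilon\log\operatorname{per}\tilde K(0)$, and $\operatorname{Reg}(u)=J(u)-J^\star$ for every policy satisfying (3). Under Assumption 2, hitting a point takes infinite expected energy. In that case, (7) is the limit as $t\uparrow T$ of the excess cost on $[0,t]$ with terminal cost $-\varepsilon\log\operatorname{per}\tilde K(t)$.

Ent-MPOT replaces $Q$ by the solution $P^*(K)$ of the entropic OT problem

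$$\underset{P\in\mathcal T}{\text{minimize}}\ \sum_{i,j}P_{ij}\,(C_{ij}+\varepsilon\log P_{ij}),\qquad\mathcal T:=\{P\in\mathbb R_{\ge0}^{N\times M}:P\mathbf 1=\mathbf 1,\ P^\top\mathbf 1=\nu\}.\tag{8}$$

Our couplings are $N$ times those of [2]. Whenever $K$ has the same support as some element of $\mathcal T$, as it does here, $P^*(K)$ is the unique element of $\mathcal T$ obtained by positive scalings of the rows and columns of $K$ [19]. The Sinkhorn algorithm converges to it using $O(NM)$ operations per iteration.

**Ent-MPOT:**

$$u_i^{\rm S}(t):=\sum_jP^*_{ij}\big(K(t,x(t))\big)\,u_{ij}(t).\tag{9}$$

◇

Under Assumption 2, put $T_{\rm h}=T-t$ and $\mathscr G_i=\big(\int_0^{T_{\rm h}}e^{-A_is}B_iB_i^\top e^{-A_i^\top s}ds\big)^{-1}$. Up to an additive term in $C_{ij}$ that does not depend on $j$,

$$C_{ij}=\|x_i-e^{-A_iT_{\rm h}}x_j^{\mathsf d}\|_{\mathscr G_i}^2,\qquad u_i^{\rm S}=-B_i^\top\mathscr G_i\Big(x_i-e^{-A_iT_{\rm h}}\sum_jP_{ij}^*x_j^{\mathsf d}\Big).\tag{10}$$

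When $A_ix_j^{\mathsf d}=0$, this is exactly the barycentric controller of [2], with target $j$ repeated $\nu_j$ times and with prediction horizon $T-t$.

## III. Exact Transport and Bounded Regret

For a policy $u$, let $\operatorname{Dev}(u):=\mathbb E\int_0^T\|u-u^{\rm S}\|^2dt$, where $u^{\rm S}$ is evaluated along the trajectory of that policy. Our main result is proved in Appendix C.

**Theorem 1.** Suppose that Assumption 1 or 2 holds. There is an absolute constant $c$ such that the following hold.

(i) The feedback (9) generates a unique policy. It satisfies the quotas (3), and

$$\operatorname{Reg}(u^{\rm S})\le e^{cM^2}\varepsilon.$$

(ii) Every policy $u$ satisfies

$$\operatorname{Reg}(u)\le e^{cM^2}\big(\varepsilon+\operatorname{Dev}(u)\big),\qquad\operatorname{Dev}(u)\le c\,\big(M^2\varepsilon+\operatorname{Reg}(u)\big).$$

◇

For fixed $M$, the loss per agent is thus $O(\varepsilon/N)$. For $N$ distinct target points, the agents arrive exactly at a permutation of the targets, although $\varepsilon$ is held fixed.

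Part (ii) also covers inexact computation. A policy with $\|u-u^{\rm S}\|^2\le\varepsilon/T$ at all times still satisfies (3) and has regret at most $2e^{cM^2}\varepsilon$. This accuracy is reached after finitely many Sinkhorn iterations at each $t<T$, although we do not bound their number.

To explain the proof, we describe how the coupling reacts to the noise of one agent. Let $P\in\mathcal T$ and $i\in[\![N]\!]$. Let $\delta\in\mathbb R^M$ have zero sum and vanish outside the support of $P_i$. Put

$$P(s):=P^*(P+s\,\mathbf e_i\delta^\top).$$

**A prime denotes differentiation along this curve at $s=0$.**

For a pair of destinations $e=\{j,l\}$, write $\Delta_ev:=v_j-v_l$. A *cut* is a nonempty proper subset $D\subset[\![M]\!]$. Define

$$w_e:=\sum_kP_{kj}P_{kl},\qquad w_D:=\sum_kP_k(D)P_k(D^c),\qquad L:=\sum_k\big(\operatorname{diag}P_k-P_kP_k^\top\big).$$

Then $L$ is the Laplacian of the graph with weights $w_e$, and $w_D$ is the total weight of the pairs that cross $D$.

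The row $P_k(s)$ is proportional to $(P_k+s1_{k=i}\delta)\circ e^{g(s)}$, where $g(s)$ minimizes

$$\phi(s,g):=\sum_k\log\big[(P_k+s1_{k=i}\delta)^\top e^g\big]-\nu^\top g=\tfrac12g^\top Lg+s\,\delta^\top g+\text{higher-order terms}.$$

The function $\phi$ is constant along $\ker L$. By the implicit function theorem on $(\ker L)^\perp$, we can take $g$ smooth, with $g(0)=0$ and $Lg'=-\delta$. The same argument shows that $P^*$ is smooth on matrices with a fixed support.

The permanent is linear in each row and homogeneous of degree $\nu_j$ in column $j$. Hence $\operatorname{per}P(s)=(1+qs)\,e^{-\phi(s,g(s))}\operatorname{per}P$, and

$$(\log\operatorname{per}P)'=q,\qquad(\log\operatorname{per}P)''=r-q^2,\qquad q:=\sum_{j:P_{ij}>0}\frac{Q_{ij}}{P_{ij}}\delta_j,\quad r:=\delta^\top L^+\delta.\tag{11}$$

In the closed loop, $q$ is a component of $u^\star-u^{\rm S}$, so $q^2$ is the rate of regret. The term $r$ accounts for the unavoidable gap between (8) and $J^\star$. To separate the two, we introduce a parameter $\Lambda\ge1$, put $d_D:=\Lambda+w_D$, and define

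$$\Xi:=\Xi_0+\sqrt\Lambda\,\Xi_1,\qquad\Xi_0:=\frac12\log\sum_{\mathsf t}\prod_{e\in\mathsf t}(\Lambda+w_e),\qquad\Xi_1:=\sum_D\frac{\Gamma_D}{d_D^2}.\tag{12}$$

Here, $\mathsf t$ runs over the spanning trees of the complete graph on $[\![M]\!]$, $D$ runs over the cuts, and

$$\Gamma_D:=\sum_k\gamma_D(P_k),\qquad\gamma_D(p):=\frac{p(D^c)^2}{p(D)}\sum_{j\in D}p_j^2,$$

with $\gamma_D(p):=0$ if $p(D)=0$. Note that $0\le\Gamma_D\le w_D$. The tree term $\Xi_0$ cancels most of $r$. The term $\Xi_1$ absorbs the errors caused by agents whose mass is split across a cut. The next two results are proved in Appendices A and B.

**Proposition 1.** There is an absolute constant $c_0\ge2$ such that, for $\Lambda=2^{c_0M}$ and all $P,i,\delta$ as above,

$$r+\Xi''\ge8\,(\Xi')^2.$$

◇

**Proposition 2.** For this $\Lambda$, there is an absolute constant $c_1$ such that, for all $P\in\mathcal T$,

$$|\log\operatorname{per}P+\Xi(P)|\le c_1M^2.$$

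◇

## IV. Necessity of the Regularization and Dependence on $M$

The first result of this section shows that the regularization is needed for performance, and that its value must match the noise. Appendix D contains the proof.

**Theorem 2.** Suppose that Assumption 1 or 2 holds with $M=2$. Let all agents share the same dynamics, cost, initial state, and destinations, none of which depend on $N$. Let $\nu_1=\mu N$ for a fixed $\mu\in(0,1)$. Consider a policy of either of the following types.

(i) At every time, $u_i\in\{u_{i1},u_{i2}\}$ for all $i$.

(ii) The input is (9), but the entropy weight in (8) is replaced by a fixed positive $\tilde\varepsilon\ne\varepsilon$.

Then $\operatorname{Reg}(u)\ge\kappa\lfloor N/2\rfloor-\varepsilon\log(N+1)$, where $\kappa>0$ does not depend on $N$. ◇

Type (i) includes fixed assignments, MPC with the Hungarian algorithm, and every other rule that gives each agent one destination at a time.

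The second result, proved in Appendix E, shows that the constant in Theorem 1 cannot be polynomial in $M$.

**Theorem 3.** There is an absolute constant $c_2>0$ such that, for every sufficiently large $M\equiv1\pmod 3$, some instance with $N=M$ satisfies Assumption 1 and has $\operatorname{Reg}(u^{\rm S})\ge e^{c_2M}\varepsilon$. Only one of its agents is nonlinear. ◇

For $N=M$, the order of this exponent is sharp. Indeed, $\operatorname{per}P\ge e^{-M}$ by the van der Waerden inequality [14], so Appendix C applies with $\Xi=0$ and gives $\operatorname{Reg}(u^{\rm S})\le e^{O(M)}\varepsilon$.

## V. Examples

Let an even number $N$ of scalar integrators start at the origin, with $\ell_i=0$. Exactly half of them must end on each side of the origin. Then

$$J^\star=\varepsilon\log\Big(2^N\Big/\tbinom N{N/2}\Big)=\tfrac\varepsilon2\log N+O(\varepsilon).$$

The initial value of (8) is zero. Freezing its column scalings at time zero gives $u=0$, which meets the quotas only with probability of order $N^{-1/2}$. A fixed assignment costs $\varepsilon N\log2$. For $N=1000$, this is about $693\varepsilon$, while $J^\star\approx3.7\varepsilon$. By Theorem 2, unregularized reassignment also has a cost at least linear in $N$. By Theorem 1, Ent-MPOT meets the quotas at cost $\frac\varepsilon2\log N+O(\varepsilon)$.

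Next, consider the double integrators of [2], with targets at rest. Then (10) reads

$$u_i^{\rm S}=-\frac6{(T-t)^2}\Big(x_{i,1}-\sum_jP_{ij}^*\,x_{j,1}^{\mathsf d}\Big)-\frac4{T-t}\,x_{i,2}.$$

Under the noise in (2), this law brings exactly $\nu_j$ agents to rest at target $j$. Its regret bound is independent of the number of agents and of the spacing of the targets.

## VI. Conclusions

For agents with noise in their input channels, Ent-MPOT with matched regularization and a shrinking horizon meets the terminal quotas exactly. For a fixed number of destinations, its total regret is bounded independently of the number of agents. For identical agents and two destinations, this property fails without regularization or with any other fixed amount of it.

The worst-case constant lies between $e^{c_2M}$ and $e^{cM^2}$. We have not determined whether it is polynomial for linear agents. The cost of the noise-free receding-horizon controller, and the effect of a fixed iteration budget, are not addressed here.

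## Appendix A: Proof of Proposition 1

We write $X\lesssim Y$ if $X\le2^{cM}Y$ for an absolute constant $c$, and $X=O_M(Y)$ if $|X|\lesssim Y$. In this appendix, these constants do not depend on $\Lambda$.

Fix $P,i,\delta$, and put $p:=P_i$ and $v:=g'$, so that $Lv=-\delta$. For a vector $h$, let $E_k[h]:=P_k^\top h$ and $\bar h^k:=h-E_k[h]\mathbf 1$. We omit the superscript $k$ when the row is clear. Differentiating the normalized rows gives

$$y_k:=P_k'=P_k\circ\bar v+1_{k=i}\delta,\qquad h^\top P_k''=E_k\big[\bar h\circ(\bar v^2+g'')\big]+2\cdot1_{k=i}\sum_j\delta_j\bar v_j\bar h_j.\tag{13}$$

Let $L_\Lambda$ be the Laplacian with weights $\Lambda+w_e$. Define $a\ge0$ by

$$a^2:=r-\delta^\top L_\Lambda^+\delta=\min_z\sum_e\big[w_e(\Delta_ev-\Delta_ez)^2+\Lambda(\Delta_ez)^2\big].\tag{14}$$

The minimum is attained at $z^*=-L_\Lambda^+\delta$. Minimizing each summand separately gives the first inequality below, and dropping the first term of each summand gives the second:

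$$a^2\ge\sum_e\frac{\Lambda w_e}{\Lambda+w_e}(\Delta_ev)^2,\qquad a^2\ge\Lambda\sum_e(\Delta_ez^*)^2.\tag{15}$$

For a cut with $p(D)>0$ and a vector $y$, put $y^D:=(y_j-y(D)p_j/p(D))_{j\in D}$. Define $b\ge0$ and $\theta$ by

$$b^2:=\sum_{D:\,p(D)>0}\frac{p(D^c)^2\,\|\delta^D\|^2}{d_D^2\,\rho_D},\qquad\rho_D:=\max\{p(D),\min(1,w_D)\},\qquad\theta:=b+\frac a{\sqrt\Lambda}.$$

Finally, let $\omega_j^{kD}:=|\mathbf 1_D(j)-P_k(D)|$. This is the mass of row $k$ on the side of the cut that does not contain $j$. It satisfies $\sum_kE_k[\omega^D]=2w_D$.

We use the following *path property*. If every cut separating $j$ from $l$ has weight at least $\mu$, then some path from $j$ to $l$ uses only pairs with $w_e\ge\mu/M^2$. Otherwise, the vertices reachable from $j$ by such pairs would form a lighter cut.

**Lemma 1.** For all $k$, $j$, and $D$:

(a) $E_k[\bar v^2]\le2a^2$.

(b) $\sum_kE_k[\omega^D\circ\bar v^2]\le2d_Da^2/\Lambda$.

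(c) $\delta(D)^2\le w_Dd_Da^2/\Lambda$.

(d) $\omega_j^{iD}|\delta_j|\le d_D\theta$.

(e) $\omega_j^{iD}|\delta_j\bar v^i_j|\lesssim d_D\theta a$. ◇

*Proof.* (a) We have $E_k[\bar v^2]=\sum_{e=\{j,l\}}P_{kj}P_{kl}(\Delta_ev)^2$ and $P_{kj}P_{kl}\le\min(1,w_e)\le2\Lambda w_e/(\Lambda+w_e)$. Now apply (15).

(b) Use $\bar v_j^2\le\sum_lP_{kl}(v_j-v_l)^2$, then (15) and the bound

$$\sum_kP_{kj}P_{kl}\,\omega_j^{kD}\le\min(w_e,w_D)\le\frac{d_Dw_e}{\Lambda+w_e},\qquad e=\{j,l\}.$$

(c) Since $\delta=-Lv$, $|\delta(D)|$ is at most the sum of $w_e|\Delta_ev|$ over the pairs crossing $D$. Apply the Cauchy–Schwarz inequality and (15).

(d) We may assume $p_j>0$ and, replacing $D$ by $D^c$ if necessary, $j\in D$. Then $|\delta_j|\le\|\delta^D\|+|\delta(D)|$, so

$$p(D^c)\,|\delta_j|\le d_D\sqrt{\rho_D}\,b+a\sqrt{w_Dd_D/\Lambda}\le d_D\theta.\tag{16}$$

(e) Assume $p_j>0$, and choose $l$ with $p_l\ge1/M$. By (a), $|\bar v_l|\lesssim a$, so (d) settles the case $j=l$. Otherwise, let $G$ be a lightest cut with $j\in G$ and $l\notin G$, and put $\mu:=w_G>0$. The path property and (15) give

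$$|\bar v_j|\lesssim a/\sqrt{\min(1,\mu)}.$$

If $\mu\ge1$, apply (d). If $\mu<1$, then $p(G^c)\ge1/M$ and $p(G)p(G^c)\le\mu$, so $\rho_G\le M\mu$. Also, $d_G\le2\Lambda$. The first inequality in (16), applied to $G$, gives $|\delta_j|\lesssim\sqrt\mu\,\Lambda\theta$. Hence $|\delta_j\bar v_j|\lesssim\Lambda\theta a\le d_D\theta a$. ∎

**Lemma 2.** Fix a cut $D$. Let $\gamma$ be $\gamma_D$, or $p\mapsto p(D)p(D^c)$, or $p\mapsto p_jp_l$ with $j\in D$ and $l\notin D$. Then $X:=\sum_k\gamma(P_k)$ satisfies

$$|X'|\lesssim d_D\theta,\qquad X''=\sum_ky_k^\top\nabla^2\gamma(P_k)\,y_k+O_M(d_D\theta a).$$

Derivatives of $\gamma$ are taken on the support of each row. ◇

*Proof.* In each case, direct differentiation shows that $|\nabla\gamma(P_k)|\le2\omega^{kD}$ entrywise. Hence the centered gradient $h^k$ satisfies $|h^k|\le6\omega^{kD}$. By (13),

$$X'=\delta^\top h^i+\sum_kE_k[h^k\circ\bar v].$$

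The first claim follows from Lemma 1(d), the Cauchy–Schwarz inequality, and Lemma 1(b).

For the second claim, we must bound $\sum_k(h^k)^\top P_k''$. The vector $\sum_kP_k\circ h^k$ sums to zero on each connected component of the graph of positive weights. We can therefore solve

$$L\psi=\sum_kP_k\circ h^k$$

with $\min\psi=0$ on each component. The column sums are constant, so $\sum_kP_k''=0$ and we may replace $h^k$ by $h^k-\psi$. The terms with $g''$ in (13) then cancel, leaving

$$\sum_k(h^k)^\top P_k''=\sum_kE_k\big[(h^k-\bar\psi)\circ\bar v^2\big]+2\sum_j\delta_j\bar v^i_j\,(h^i_j-\bar\psi^i_j).\tag{17}$$

Decompose $\psi=\sum_G\lambda_G\mathbf 1_G$. Here, $G$ runs over the nonempty proper upper level sets of $\psi$ within each component, and $\lambda_G>0$ is the gap between consecutive values. Each such $G$ has $w_G>0$, and

$$\lambda_Gw_G\le\mathbf 1_G^\top L\psi\le6\sum_kE_k[\omega^D\circ\omega^G]\le12\min(w_D,w_G).$$

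Thus $\lambda_G\le12d_D/d_G$. It follows that

$$|h_j^k-\bar\psi_j^k|\le6\,\omega_j^{kD}+12\,d_D\sum_G\omega_j^{kG}/d_G.$$

Inserting this in (17) and using Lemma 1(b) and (e), we obtain $O_M(d_Da^2/\Lambda+d_D\theta a)=O_M(d_D\theta a)$. ∎

**The tree term.** For $e=\{j,l\}$, put $\chi_e:=\mathbf e_j-\mathbf e_l$. By the matrix-tree theorem, the first derivatives of $2\Xi_0$ in the weights are the effective resistances $R_e:=\chi_e^\top L_\Lambda^+\chi_e$. The second derivatives are $-(\chi_e^\top L_\Lambda^+\chi_{\tilde e})^2$. They form a negative semidefinite matrix, with entries at most $R_eR_{\tilde e}$ in absolute value.

Let $D_e$ be a lightest cut separating the ends of $e$. The path property gives $R_e\le M^3/d_{D_e}$. Also, every zero-sum vector $y$ satisfies

$$\sum_{e=\{j,l\}}R_e\,y_jy_l=-y^\top L_\Lambda^+y.\tag{18}$$

Applying Lemma 2 to each $w_e$ with the cut $D_e$, we get

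$$|\Xi_0'|\lesssim\theta,\qquad\Xi_0''=-\sum_ky_k^\top L_\Lambda^+y_k-H+O_M(\theta a),\qquad0\le H\lesssim\theta^2.$$

Now expand $y_k$ by (13). The cross term is

$$2\delta^\top L_\Lambda^+(p\circ\bar v)=-2E_i[\bar z^*\circ\bar v]=O_M(a^2/\sqrt\Lambda),$$

by (15) and Lemma 1(a). By (18) and Lemma 1(b), the terms quadratic in $\bar v$ sum to at most

$$\sum_eR_e\sum_kE_k[\omega^{D_e}\circ\bar v^2]\lesssim a^2/\Lambda.$$

The remaining term is $\delta^\top L_\Lambda^+\delta=r-a^2$. Therefore,

$$r+\Xi_0''=a^2-H+O_M(\theta a).\tag{19}$$

**The correction term.** Consider any probability vector $p$ with $p(D)>0$ and any zero-sum $y$, and let $\hat p:=(p_j/p(D))_{j\in D}$. Then

$$\gamma_D(p+sy)=\big(p(D^c)-s\,y(D)\big)^2\Big[\big(p(D)+s\,y(D)\big)\|\hat p\|^2+2s\,\hat p^\top y^D+\frac{s^2\|y^D\|^2}{p(D)+s\,y(D)}\Big].$$

Differentiating twice and using $8p(D^c)|y(D)|\|y^D\|\le p(D^c)^2\|y^D\|^2+16y(D)^2$ gives

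$$y^\top\nabla^2\gamma_D(p)\,y\ge\frac{p(D^c)^2}{p(D)}\|y^D\|^2-20\,y(D)^2.\tag{20}$$

By Lemma 1(b) and (c), $\sum_ky_k(D)^2\lesssim d_D^2a^2/\Lambda$. For $p=P_i$, we also have

$$\|y_i^D\|^2\ge\tfrac12\|\delta^D\|^2-\|(p\circ\bar v)^D\|^2,\qquad\frac{p(D^c)^2}{p(D)}\|(p\circ\bar v)^D\|^2\le4E_i[\omega^D\circ\bar v^2].$$

Sum (20) over the rows and apply Lemma 2. Since $\rho_D\ge p(D)$ and $d_D\ge\Lambda$, we obtain

$$\sum_D\frac{\Gamma_D''}{d_D^2}\ge\frac{b^2}2-O_M\Big(\frac{a^2+\theta a}\Lambda\Big).$$

The other terms of $(\Gamma_D/d_D^2)''$ are

$$-\frac{4\Gamma_D'w_D'}{d_D^3}-\frac{2\Gamma_Dw_D''}{d_D^3}+\frac{6\Gamma_D(w_D')^2}{d_D^4}.$$

Lemma 2 gives $|\Gamma_D'|,|w_D'|\lesssim d_D\theta$ and $w_D''=-2\sum_ky_k(D)^2+O_M(d_D\theta a)$. Since $0\le\Gamma_D\le d_D$, we conclude that

$$\Xi_1''\ge\frac{b^2}2-O_M\Big(\frac{a^2+\theta a+\theta^2}\Lambda\Big),\qquad|\Xi_1'|\lesssim\frac\theta\Lambda.\tag{21}$$

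**Conclusion.** Put $\mathcal E:=a^2+\sqrt\Lambda\,b^2$, so that $a\le\sqrt{\mathcal E}$ and $\theta\le2\Lambda^{-1/4}\sqrt{\mathcal E}$. By (19) and (21),

$$r+\Xi''\ge\big(\tfrac12-O_M(\Lambda^{-1/4})\big)\mathcal E,\qquad(\Xi')^2\lesssim\Lambda^{-1/2}\mathcal E.$$

Taking $\Lambda=2^{c_0M}$ with $c_0$ large proves the proposition. ∎

## Appendix B: Proof of Proposition 2

Now $\Lambda=2^{c_0M}$ is fixed, and its powers are absorbed in $\lesssim$. Since $0\le\sqrt\Lambda\,\Xi_1\le2^M/\sqrt\Lambda\le1$, it suffices to bound $\log\operatorname{per}P+\Xi_0$.

Let each agent $k$ independently draw a destination from $P_k$, and let $S\in\mathbb Z^M$ be the vector of counts. With $w:=\sum_ew_e$, we have

$$\operatorname{per}P=\Pr(S=\nu),\qquad\mathbb ES=\nu,\qquad\mathbb E\|S-\nu\|^2=2w.$$

**Step 1: Upper bound.** For $t\in[-\pi,\pi]^M$, the characteristic function satisfies

$$|\mathbb Ee^{\mathrm it^\top S}|\le\exp\Big(-\sum_ew_e(1-\cos\Delta_et)\Big).$$

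Keep only the pairs in a spanning tree $\mathsf t$. For uniform $t$, their differences are independent and uniform modulo $2\pi$. Fourier inversion and $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ give

$$\operatorname{per}P\le\prod_{e\in\mathsf t}\min(1,w_e^{-1/2}).$$

Hence $(\operatorname{per}P)^2\prod_{e\in\mathsf t}(\Lambda+w_e)\le(\Lambda+1)^{M-1}$. Summing over the $M^{M-2}$ trees proves the upper bound.

**Step 2: A crude lower bound.** We show that

$$\operatorname{per}P\ge e^{-2}\big(3\sqrt{1+w}\big)^{-M}.\tag{22}$$

The argument is Gurvits' capacity induction [14] with Gaussian weights. A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. The following operations map a stable polynomial to a stable or zero polynomial: differentiation, fixing a variable at a real value, and multiplying the coefficient of $z_j^k$ by $e^{-(k-\nu_j)^2/\varsigma^2}$ for all $k$. The last one is Laguerre's Gaussian multiplier sequence, up to rescaling $z_j$, and nonnegative multiplier sequences preserve multivariate stability [20].

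Put $\varsigma^2:=1+w$. Apply the last operation in every variable to the stable polynomial $\prod_kP_k^\top z=\mathbb Ez^S$, and call the result $G$. Its coefficient of $z^\nu$ is $\operatorname{per}P$. Jensen's inequality gives $G(z)z^{-\nu}\ge e^{-2}$ for all positive $z$.

Fix positive values of all variables except $z_M$. The coefficients in $z_M$ are $\alpha_ke^{-(k-\nu_M)^2/\varsigma^2}$, where $\sum_k\alpha_kz_M^k$ has nonnegative coefficients and only real zeros. Thus $(\alpha_k)$ is log-concave without internal zeros. If $\alpha_{\nu_M}>0$, some $z_M>0$ satisfies $\alpha_kz_M^{k-\nu_M}\le\alpha_{\nu_M}$ for all $k$. Therefore,

$$\inf_{z_M>0}\sum_k\alpha_ke^{-(k-\nu_M)^2/\varsigma^2}z_M^{k-\nu_M}\le(1+\sqrt\pi\,\varsigma)\,\alpha_{\nu_M}\le3\varsigma\,\alpha_{\nu_M}.$$

If $\alpha_{\nu_M}=0$, the support lies on one side of $\nu_M$ and the infimum is zero, so the bound still holds.

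Extracting the coefficient of $z_M^{\nu_M}$ thus decreases $\inf_{z>0}G(z)z^{-\nu}$ by a factor of at most $3\varsigma$. This extraction preserves stability and commutes with the multipliers in the other variables. Repeating it for every variable proves (22).

**Step 3: A minimum principle.** Let $\Lambda_1:=2^{c_3M}$, where $c_3$ is a large absolute constant. Let $P$ minimize the continuous function

$$\Psi:=\log\operatorname{per}P+\Xi_0-\sqrt{\Lambda_1/(\Lambda_1+w)}$$

over the compact set $\mathcal T$. We claim that $w\le\Lambda_1$ at $P$.

Suppose not. Choose $e=\{j,l\}$ with $w_e\ge w/M^2\ge1$, and take $\delta=\mathbf e_j-\mathbf e_l$. Then $v$ is the potential of a unit current between $j$ and $l$. By the maximum principle, its values on their component lie in an interval of length at most $1/w_e$. In (14), take $z=v$ on this component and $z=v_j$ elsewhere. This gives $a\lesssim1/w$.

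Next, average $b^2$ over the rows $i$ with weights $P_{ij}P_{il}/w_e$. There are three kinds of cuts.

- A cut containing neither $j$ nor $l$ contributes zero.
- A cut separating them has $\rho_D=1$ and $d_D\ge w_e$, so it contributes at most $4/w_e^2$.
- A cut containing both has $P_{ij}P_{il}\le P_i(D)^2$, so it contributes at most $2w_D/(d_D^2w_e)\le2/w_e$.

Hence some row with $P_{ij}P_{il}>0$ has $\theta\lesssim w^{-1/2}$. For this row, (11) and (19) give

$$(\log\operatorname{per}P+\Xi_0)''\lesssim w^{-3/2}.$$

Moreover, $\|y_i\|\ge\sqrt2-1/w_e$. Lemma 2 then gives, for large $c_3$,

$$w''=-\sum_k\|y_k\|^2+O_M(w^{-1/2})\le-1.$$

The last term of $\Psi$, including its sign, is concave and increasing in $w$. For $w>\Lambda_1$, its slope is at least $\sqrt{\Lambda_1}\,w^{-3/2}/6$. Consequently $\Psi''<0$ for large $c_3$, which contradicts minimality.

Thus $w\le\Lambda_1$ at the minimizer. By (22) and $\Xi_0\ge0$, every element of $\mathcal T$ satisfies

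$$\log\operatorname{per}P+\Xi_0\ge\min_{\mathcal T}\Psi\ge-3-M\log\big(3\sqrt{1+\Lambda_1}\big).$$

The right-hand side is $-O(M^2)$. ∎

## Appendix C: Proof of Theorem 1

From now on, we take $\varepsilon=2$. This is achieved by rescaling $u_i$, $\xi_i$, $B_i$, and $\ell_i$, which multiplies all costs by $2/\varepsilon$.

Divide row $i$ of $\tilde K$ by the stochastic exponential of $\int(u_i^{\rm S})^\top d\xi_i$. This does not change $P:=P^*(\tilde K)$. By (5), the resulting matrix satisfies

$$d\hat K_{ij}=\hat K_{ij}\,(u_{ij}-u_i^{\rm S})^\top(d\xi_i-u_i^{\rm S}dt).$$

To each scalar input channel $\alpha$ of agent $i$, associate the zero-sum vector with entries $\delta_j:=P_{ij}(u_{ij}-u_i^{\rm S})_\alpha$. Both $P^*$ and $Q$ are invariant under row and column scalings. Hence this channel perturbs the coupling along the curve $P(s)$, and (6) and (11) give $q_\alpha=(u^\star-u^{\rm S})_\alpha$.

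Let $\Phi:=\log\operatorname{per}P+\Xi$ and $\eta:=u-u^{\rm S}$. Under any policy, Itô's formula gives

$$d\Phi=\sum_\alpha\Big[\Phi'_\alpha\,(dW_\alpha+\eta_\alpha dt)+\tfrac12\Phi''_\alpha\,dt\Big],\tag{23}$$

where the sum is over all channels of all agents. By (11) and Propositions 1 and 2,

$$|\Phi|\le c_1M^2,\qquad\Phi'=q+\Xi',\qquad\Phi''\ge8(\Xi')^2-q^2.\tag{24}$$

**First bound in (ii).** As in the theory of BMO martingales [21], we exponentiate the bounded process. Let $F:=e^{4\Phi}$. In each channel,

$$\Phi''+4(\Phi')^2\ge12(\Phi')^2-16\Phi'q+7q^2\ge(\Phi')^2+q^2.$$

Thus the drift of $F$ is at least $2F(\|q\|^2-\|\eta\|^2)$. After localization, taking expectations shows that every stopping time $\tau\le T$ satisfies

$$\mathbb E\int_0^\tau\|q\|^2dt\le e^{8c_1M^2}\Big(\frac12+\mathbb E\int_0^\tau\|\eta\|^2dt\Big).\tag{25}$$

Since $u-u^\star=\eta-q$, the first bound follows from (7).

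**Second bound in (ii).** Put $\eta^\star:=u-u^\star$, so that $\eta=q+\eta^\star$. By (24), each channel contributes to the drift in (23) at least

$$4(\Xi')^2-\tfrac12q^2+(q+\Xi')(q+\eta^\star)\ge\tfrac14q^2-3(\eta^\star)^2.$$

Hence $\mathbb E\int_0^T\|q\|^2dt\le8c_1M^2+12\operatorname{Reg}(u)$. This gives $\operatorname{Dev}(u)\le16c_1M^2+26\operatorname{Reg}(u)$.

**Part (i).** Under $\mathbb P^\star$, let $Y$ be the stochastic exponential of $-\int q^\top(d\xi-u^\star dt)$. Define

$$\tau_k:=\min\Big\{T-\frac Tk,\ \inf\Big\{t:\int_0^t\|q\|^2ds\ge k\Big\}\Big\},$$

so that $\tau_k\uparrow T$. By Girsanov's theorem, $Y(\tau_k)\mathbb P^\star$ is a policy whose input equals $u^{\rm S}$ up to $\tau_k$. Applying (25) to it gives

$$\mathbb E^\star[Y(\tau_k)\log Y(\tau_k)]\le e^{8c_1M^2}.$$

The martingale $(Y(\tau_k))_k$ is therefore uniformly integrable. Its limit is the density of a policy $\mathbb P^{\rm S}\ll\mathbb P^\star$ with input $u^{\rm S}$ on $[0,T)$. This policy satisfies (3), and its regret is bounded by (ii).

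Finally, Girsanov's theorem determines the law of any policy with input $u^{\rm S}$ until the earlier of $T-T/k$ and the time at which $\int_0^t\|u^{\rm S}\|^2ds$ reaches $k$. These times increase to $T$, which proves uniqueness. ∎

## Appendix D: Proof of Theorem 2

Let $\mathbb Q_j$ be the law of one agent under the input $u_{ij}$, and put $\mathbb Q:=\mu\mathbb Q_1+(1-\mu)\mathbb Q_2$. The input of $\mathbb Q$ is

$$\bar u_i=p_iu_{i1}+(1-p_i)u_{i2},\qquad\operatorname{logit}p_i=\log(K_{i1}/K_{i2})+\text{const},$$

where $\operatorname{logit}p:=\log(p/(1-p))$. Under $\mathbb Q$, $p_i$ is a martingale with diffusion coefficient $p_i(1-p_i)(u_{i1}-u_{i2})$.

The law $\mathbb P^\star$ is $\mathbb Q^{\otimes N}$ conditioned on the quotas, an event of probability at least $1/(N+1)$. Therefore,

$$U:=\mathbb E\int_0^T\|u-\bar u\|^2dt=2\,\mathrm{KL}(\mathbb P\,\|\,\mathbb Q^{\otimes N})\le\operatorname{Reg}(u)+2\log(N+1).\tag{26}$$

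Form $\lfloor N/2\rfloor$ disjoint pairs of agents. For the pair $\{1,2\}$, and likewise for the others, define

$$Z:=\int_0^T\inf_{\hat p}\sum_{k=1}^2(\hat p_k-p_k)^2\,\|u_{k1}-u_{k2}\|^2\,dt.$$

For type (i), the infimum is over $\hat p\in\{0,1\}^2$. For type (ii), it is over all $\hat p$ with $\operatorname{logit}\hat p_k=(\varepsilon/\tilde\varepsilon)\operatorname{logit}p_k+g$ for a common $g\in[-\infty,\infty]$. In both cases, the weights used by the policy are admissible. Hence $\mathbb E\sum_{\rm pairs}Z\le U$.

We claim that $Z>0$ with positive $\mathbb Q^{\otimes2}$-probability. Since $\mathbb Q_1\ne\mathbb Q_2$, we have $u_{k1}\ne u_{k2}$ on a set of positive $dt\otimes\mathbb Q$ measure. The two agents are independent and identically distributed, so this holds for both at once on a set of positive $dt\otimes\mathbb Q^{\otimes2}$ measure. On that set, $p_1\ne p_2$ almost everywhere, by the occupation-time formula for $p_1-p_2$. The point $(p_1,p_2)$ then lies outside the compact admissible set, so the infimum is positive. This proves the claim.

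Thus $\kappa_0:=-\log\mathbb E_{\mathbb Q^{\otimes2}}e^{-Z}>0$. The Gibbs variational inequality gives

$$\tfrac32U\ge\mathbb E\sum_{\rm pairs}Z+\mathrm{KL}(\mathbb P\,\|\,\mathbb Q^{\otimes N})\ge\kappa_0\lfloor N/2\rfloor.$$

Together with (26), this proves the theorem with $\kappa=\frac23\min(\kappa_0,1)$. ∎

## Appendix E: Proof of Theorem 3

**The instance.** Let $N=M=3\lambda+1$, $T=2$, and $\ell_i=0$. The destinations, each with quota one, are $(j,k)$ for $j\in[\![3]\!]$ and $k\in[\![\lambda]\!]$, together with one common destination that is denoted by $(j,\lambda+1)$ for every $j$. Let $\chi_1$ and $\chi_2$ be smooth functions of time. The first is supported in $(0,1)$. The second vanishes on $[0,1]$, is positive on $(1,2]$, and has $\int_0^2\chi_2^2dt=1$.

For each $j\in[\![3]\!]$ and $k\in[\![\lambda]\!]$, a scalar agent follows $dx=\chi_2\,d\xi$ from zero. Its sets for $(j,k)$ and $(j,k+1)$ are the two open half-lines, and its other sets are empty. On $[0,1]$, its two nonzero kernel entries equal $1/2$.

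The last agent has state $(z,y)\in\mathbb R^3\times\mathbb R$, starts at zero, and follows

$$dz_j=\chi_1h_j(z)^\top d\xi^z-\tfrac12\chi_1^2\|h_j(z)\|^2dt,\qquad dy=\chi_2\,d\xi^y.$$

The maps $h_j:\mathbb R^3\to\mathbb R^2$, chosen below, are bounded and Lipschitz. They satisfy $\sum_js_jh_j=0$, where $s_j:=e^{z_j}/\sum_le^{z_l}$. Hence $ds_j=\chi_1s_jh_j^\top d\xi^z$.

Split $(0,1)$ into consecutive intervals of lengths $s_1(z),s_2(z),s_3(z)$. The set of this agent for destination $(j,1)$ consists of the states for which the standard normal distribution function at $y$ lies in the $j$th interval. Its other sets are empty. On $[0,1]$, its kernel entries are $s_j(z)$, and its single-destination inputs are $\chi_1h_j$ in the channels $\xi^z$. Assumption 1 holds.

**The coupling.** A coupling is determined by the row $p\in\mathbb R^3$ of the last agent, because every agent on chain $j$ must then have entries $1-p_j$ and $p_j$. On $[0,1]$, $p=p(z)$ maximizes $p^\top z+\mathcal H(p)$ over the simplex, where

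$$\mathcal H(p):=-\sum_j\big[(\lambda+1)\,p_j\log p_j+\lambda\,(1-p_j)\log(1-p_j)\big].$$

Let $\varphi(z)$ be this maximum minus $\mathbf 1^\top z/3+\mathcal H(\mathbf 1/3)$, and put $\varrho:=\|p-\mathbf 1/3\|$. Then $\nabla\varphi=p-\mathbf 1/3$ and $\nabla^2\varphi\preceq I/(4\lambda)$. Also, $\varphi$ is the Bregman divergence of $-\mathcal H$ between $\mathbf 1/3$ and $p$. For a small absolute constant $\varrho_0$, it follows that

$$2\lambda\varrho^2\le\varphi\le c\lambda\varrho^2\qquad\text{whenever }\varrho\le\varrho_0.\tag{27}$$

Choose smooth maps $\zeta_j(p)\in\mathbb R^2$, compactly supported in the interior of the simplex, with $\sum_jp_j\zeta_j=0$ everywhere and $\|\zeta_j\|^2=p_j$ for $\varrho\le\varrho_0$. To do so, take the vectors $p_j\zeta_j$ to be the sides of a triangle with lengths $p_j^{3/2}$, and multiply by a cutoff. Set $h_j:=\zeta_j-\sum_ls_l\zeta_l$.

**The closed loop.** Under (9), up to terms that are common to all $j$ and do not affect $p$ or $\varphi$,

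$$dz_j=\chi_1\zeta_j^\top dW-\tfrac12\chi_1^2\|\zeta_j\|^2dt.$$

Use $\int_0^t\chi_1^2ds$ as the clock. While $\varrho\le\varrho_0$, the drift of $\varphi$ is at most $1/(8\lambda)-\varrho^2/2$, and its quadratic variation has rate at most $\varrho^2$. The drift of $e^{\varphi/2}$ is therefore at most

$$\tfrac12e^{\varphi/2}\Big(\frac1{8\lambda}-\frac{\varrho^2}4\Big).$$

By (27), this is bounded above by an absolute constant $c_4$. Choose $\chi_1$ with $\Theta:=\int_0^1\chi_1^2dt=e^{\lambda\varrho_0^2/2}$. By optional stopping and (27), $\varrho$ reaches $\varrho_0$ during $[0,1]$ with probability at most $(1+c_4\Theta)e^{-\lambda\varrho_0^2}$. This is at most $1/2$ for large $\lambda$.

Since all quotas equal one, $L=I-P^\top P\preceq I$, and so $r\ge\|\delta\|^2$. While $\varrho\le\varrho_0$, this gives

$$\sum_\alpha r_\alpha\ge\chi_1^2\sum_jp_j^3\ge\chi_1^2/9.$$

By (11), the drift of $\log\operatorname{per}P$ is $\frac12\sum_\alpha(r_\alpha-q_\alpha^2)$, and $q$ is bounded on $[0,1]$. Moreover, $\operatorname{per}P\le1$ always, and $\operatorname{per}P\ge3^{-M}$ initially. Hence

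$$\operatorname{Reg}(u^{\rm S})\ge\mathbb E\int_0^1\sum_\alpha r_\alpha\,dt-2M\log3\ge\frac\Theta{18}-2M\log3,$$

which grows exponentially in $M$. ∎
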